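# The Cost of Eliminating Parallel Composition from Epistemic Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dynamic Epistemic Logic with Communication Actions removes parallel composition by the Expansion Law. We ask how much a better law could save if it may use arbitrary transitive and Euclidean action models without postconditions, each counted as one action. The replacement must agree with the original process on all states reachable from S5 states. For a teacher who receives one suitable message of polynomial length from each of $n\ge5$ students, more than $(n-2)2^{n-1}$ actions are needed, even with shared subprograms and loops. The Expansion Law with sharing uses $n2^{n-1}$. For each fixed number $k\ge3$ of agents, the worst-case cost of turning a process of length $m$ into a sequential program without sharing or loops is $m^{\Theta(k\log m)}$. Neither bound needs a complexity assumption. The proofs use states in which some agents have inconsistent beliefs. Consistent states suffice if the replacement uses communications only.

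## 1 Introduction

Action models [2] describe events that change what agents know. Benevides and Lima [3] combine them with a fragment of CCS [13] in their Dynamic Epistemic Logic with Communication Actions (DELWCA). Each agent runs a process, and a handshake produces a private announcement. Their reduction method rests on the Expansion Law, which rewrites a parallel composition as a choice between its first steps. The law plays the same role in [6]. Encodings of this kind produce exponentially larger formulas, as noted in [1], but this does not exclude a better encoding.

The closest earlier lower bounds are of two kinds. Lutz [12] and French, van der Hoek, Iliev and Kooi [7] show that eliminating public announcements has exponential cost. Their target language has no actions. The other bounds treat actions as uninterpreted letters. Gelade [8] studies the elimination of interleaving from regular expressions. Molina Lovett and Shallit [14] find the shortest expression for all permutations of $n$ letters. Gruber and Johannsen [9] show that converting $m$-state automata for finite languages to expressions costs $m^{\Theta(\log m)}$.

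Example: The motivation in [3] is a teacher with a hundred students who answer independently. If the answers are propositional formulas, the updates commute, and one fixed order represents all $100!$ orders. So bounds for uninterpreted letters do not transfer. Even when order matters, a sequential program may use new action models. It may also inspect the current epistemic state to discover who has already answered.

This work proves lower bounds that allow for all these possibilities. For suitable messages, every replacement for the hundred students needs more than 98% of the actions used by the Expansion Law with sharing (Theorem 4.5). With a fixed number $k\ge3$ of agents, and without sharing or loops, the worst-case cost is $m^{\Theta(k\log m)}$ (Theorem 4.7). We know of no published superpolynomial lower bound for this problem that allows the replacement to introduce its own action models.

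The results concern laws that replace a program by a program in every state reachable from an S5 state. They do not cover translations of whole formulas, or replacements that are correct only on S5 states. As in [3], actions do not change facts.

The weights in our first proof adapt the argument of Jerrum and Snir for the permanent [11]. The second proof uses Brent's balancing [4], a product decomposition as in [10], linear constraints on a grid in the style of Tseitin [16], and a discrepancy estimate in the tradition of [5]. The new step in both proofs is to prevent the program from using the epistemic state as memory.

Sections 2 and 3 recall the logic. Section 4 states the results and Section 5 concludes. The longer proofs are in the appendices. Logarithms are to base 2.

## 2 Epistemic Logic and Action Models

### 2.1 Language and Semantics

The agents are $0,\dots,k-1$, with $k\ge3$. We call agent $0$ the teacher.

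**Definition 2.1.** Epistemic formulas are given by
$$\varphi::=p\mid\top\mid\neg\varphi\mid\varphi\wedge\varphi\mid K_a\varphi.$$
We write $\hat K_a$ for $\neg K_a\neg$. A *state* is a rooted Kripke model with a relation $R_a$ for each agent, and $K_a\varphi$ holds at a world if $\varphi$ holds at all its $R_a$-successors. A state is *S5* if all relations are equivalences. It is *consistent* if all relations are serial.

### 2.2 Actions

**Definition 2.2.** An *action* consists of a finite set of events, a root event, a transitive and Euclidean relation $\sim_a$ for each agent, and an epistemic formula $\mathsf{pre}(e)$ for each event $e$. It is *executable* in a state if the root world satisfies the precondition of the root event. The resulting state consists of the pairs $(u,e)$ such that $u$ satisfies $\mathsf{pre}(e)$. Relations and root are taken componentwise, and $(u,e)$ has the valuation of $u$.

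Executing an action preserves bisimilarity. The actions of [3] are of two kinds:

- Action models with equivalence relations, such as the one-event public announcement $!\varphi$.
- The *communications* $\tau_{i,j}(\varphi)$. These have a root $\mathsf s$ with precondition $\varphi$ and an event $\mathsf t$ with precondition $\top$. Agents $i$ and $j$ have the identity relation, and all others have $\{(\mathsf s,\mathsf t),(\mathsf t,\mathsf t)\}$.

A state is *reachable* if it results from an S5 state by finitely many actions of these two kinds.

## 3 Dynamic Epistemic Logic with Communication Actions

### 3.1 Process Calculus

**Definition 3.1** ([3]). A *process* is a term $\eta_0\parallel\dots\parallel\eta_{k-1}$, where
$$\eta::=\alpha\mid\bar c(\varphi)\mid c\mid\eta;\eta\mid\eta+\eta.$$
Here $\alpha$ is an action and $c$ is a channel. We write prefixing as sequential composition. In one step, either a component performs an action, or distinct components $i,j$ perform $\bar c(\varphi)$ and $c$ together, producing $\tau_{i,j}(\varphi)$. A *run* is a sequence of actions so produced after which all components have finished. The *length* of a process is its number of symbols, including messages and action models.

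The processes in our lower bounds are deadlock-free, so conventions about deadlock do not affect them.

**Definition 3.2.** A *sequential program* is built from actions by $;$ and $+$, with the usual runs. Its *cost* is its number of action occurrences.

A *flowchart* is a finite directed graph with an initial node and a set of final nodes, some of whose edges are labelled by actions. Its runs are the label sequences of paths from the initial node to a final node. Its *cost* is its number of labelled edges.

Every sequential program can be drawn as a flowchart of the same cost. Flowcharts also allow sharing and loops. Applying the Expansion Law repeatedly, and writing each residual process once, gives a flowchart. Note that cost ignores the size of action models and preconditions.

### 3.2 Interchangeable Programs

For a process, sequential program or flowchart $\pi$, the formula $[\pi]\varphi$ says that $\varphi$ holds after every executable run. Its dual is $\langle\pi\rangle\varphi$.

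**Definition 3.3.** We say that $\pi$ and $\sigma$ *agree* on a state if it satisfies $[\pi]\varphi\leftrightarrow[\sigma]\varphi$ for every epistemic formula $\varphi$. They are *interchangeable* if they agree on all reachable states.

Any substitute for the Expansion Law must meet this requirement. Indeed, suppose that a system has the scheme $[\pi]\varphi\leftrightarrow[\sigma]\varphi$ and the rule $\psi/[\rho]\psi$ of [3]. If it is sound on S5 states, then $\pi$ and $\sigma$ are interchangeable. We use only the semantics of [3], and none of its axioms.

## 4 The Cost of Expansion

### 4.1 Flat States

Fix a finite set $U$ of proposition symbols, called *items*, with a distinguished item $*$. Let $p_1,p_2$ be two further symbols.

**Definition 4.1.** For $X\subseteq U$, the *flat state* $F(X)$ has set of worlds $U$ and root $*$. Each item is true only at itself, $p_1$ and $p_2$ are true everywhere, and other symbols are false. The relations are $R_0=U\times X$ and $R_a=\emptyset$ for $a\ne0$.

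Thus $\hat K_0u$ holds, at any world of $F(X)$, exactly when $u\in X$.

**Lemma 4.2.** *If $*\in X$, then $F(X)$ is bisimilar to a reachable state.*

*Proof.* Take the worlds $X\times\{0,1\}^2$, where the last two coordinates give the values of $p_1,p_2$. Let all relations be universal and let the root be $(*,1,1)$. Execute
$$\tau_{1,0}(p_1);\ !K_0p_1;\ \tau_{2,0}(p_2);\ !K_0p_2.$$
After the first action, $K_0p_1$ holds exactly at the worlds paired with $\mathsf s$. The announcement therefore leaves the $p_1$-worlds, with $R_0,R_1$ universal and all other relations empty. In the same way, the last two actions keep the $p_2$-worlds and empty $R_1$. What remains is the part of $F(X)$ generated by its root. ∎

**Lemma 4.3.** *For each action $\alpha$ there is a partial map $f_\alpha$ on subsets of $U$, with $f_\alpha(X)\subseteq X$. It is defined exactly when $\alpha$ is executable in $F(X)$, and the resulting state is then bisimilar to $F(f_\alpha(X))$.*

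*Proof.* Let $e$ be the root event. The $0$-successors of $(*,e)$ are the pairs $(u,e')$ with $u\in X$, $e\sim_0e'$ and $\mathsf{pre}(e')$ true at $u$. Since $\sim_0$ is transitive and Euclidean, each of these pairs has the same $0$-successors as the root. The other relations are empty. Let $f_\alpha(X)$ be the set of first coordinates of these pairs. Projection to the first coordinate gives the bisimulation. ∎

For example, $\tau_{i,0}(\varphi)$ deletes the items at which $\varphi$ is false, and $\tau_{i,j}(\top)$ deletes nothing.

Let $\mathrm{Out}_\pi(X)$ be the family of sets obtained from $X$ by composing these maps along runs of $\pi$. We call its members *outcomes*.

**Corollary 4.4.** *If $\pi$ and $\sigma$ are interchangeable and $*\in X$, then $\mathrm{Out}_\pi(X)=\mathrm{Out}_\sigma(X)$.*

*Proof.* We have $Z\in\mathrm{Out}_\pi(X)$ if and only if $F(X)$ satisfies
$$\langle\pi\rangle\Big(\bigwedge_{u\in Z}\hat K_0u\wedge\bigwedge_{u\in U\setminus Z}\neg\hat K_0u\Big).$$
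Apply Lemma 4.2. ∎

The lower bounds use nothing else about the replacement program. They therefore also hold if its preconditions contain common knowledge, iteration or any other bisimulation-invariant operator.

### 4.2 Counters

Given a finite set $I$ and a number $N$, let the items be $*$ and $u_{i,\ell}$ for $i\in I$ and $1\le\ell\le N$. We identify a vector $x\in\{0,\dots,N\}^I$ with the set
$$\{*\}\cup\{u_{i,\ell}:\ell\le x_i\}.$$
If $x-z\in\{0,1\}^I$, every set between $z$ and $x$ is again a vector. Hence a computation from $x$ to such a $z$ visits only vectors.

The formula
$$\mathit{top}_i=\bigvee_{\ell=1}^N\big(u_{i,\ell}\wedge\hat K_0u_{i,\ell}\wedge\neg\hat K_0u_{i,\ell+1}\big),$$
with $u_{i,N+1}$ read as $\bot$, holds exactly at the last item of counter $i$.

We also need to count. Majority on $v$ variables has Boolean formulas of size $O(v^{5.3})$ [17]. Padding with constants gives all thresholds, so every symmetric function has formulas of polynomial size. For integers $a_i\ge0$, the sum $\sum a_ix_i$ counts the true entries of a list containing each $\hat K_0u_{i,\ell}$ exactly $a_i$ times. Thus any condition on this sum has a formula of modal depth one and size polynomial in $N\sum a_i$. We write such conditions in quotation marks.

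### 4.3 A Teacher and $n$ Students

Let $k=n+1$, $I=\{1,\dots,n\}\times\mathbb Z_n$ and $N=n^3$. Vectors are now $n\times n$ matrices. Let $|x|$ be the sum of the entries of $x$. Define
$$\varphi_i=\bigwedge_{t\in\mathbb Z_n}\big(\text{“}|x|\equiv t \bmod n\text{”}\to\neg\mathit{top}_{(i,t)}\big),$$
$$\pi_n=\underbrace{(c;\dots;c)}_{n}\parallel\bar c(\varphi_1)\parallel\dots\parallel\bar c(\varphi_n).$$
The length of $\pi_n$ is polynomial in $n$.

**Theorem 4.5.** *Let $n\ge5$. The Expansion Law gives a flowchart of cost $n2^{n-1}$ for $\pi_n$. Every flowchart, and so every sequential program, that is interchangeable with $\pi_n$ has cost greater than $(n-2)2^{n-1}$.*

The proof is in Appendix A.

**Example 4.6.** Fix a matrix $x^0$ with positive entries. Repeating
$$\sum_{i=1}^n\tau_{i,0}\big(\varphi_i\wedge\text{“row }i\text{ has the same sum as in }x^0\text{”}\big)$$
$n$ times gives a program of cost $n^2$ that agrees with $\pi_n$ on $F(x^0)$. The state itself records who has answered. For this reason the proof averages over initial states.

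### 4.4 A Fixed Number of Agents

For fixed $k$, the expansion has polynomially many residual processes, so flowcharts are cheap. The syntax of DELWCA has no sharing, however.

**Theorem 4.7.** *There are absolute constants $c_1,c_2>0$ such that the following hold for every number $k\ge3$ of agents and all $m\ge m_0(k)$.*

1. *Every process of length at most $m$ is interchangeable with a sequential program of cost at most $m^{c_2k\log m}$.*
2. *Some process of length at most $m$ is interchangeable with no sequential program of cost less than $m^{c_1k\log m}$. This process is deadlock-free, uses only inputs and outputs, and has messages of modal depth at most one.*

The proof is in Appendix B. Here the replacement can afford to guess some information about the initial state, and then to store data in the order of its deletions. Lemma B.3 bounds what it can gain from this.

### 4.5 Consistent Beliefs

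In a flat state, all agents except the teacher have inconsistent beliefs. We need this only to control arbitrary action models.

**Theorem 4.8.** *In the processes constructed for Theorems 4.5 and 4.7(2), replace each message $\varphi$ by $K_0(p_1\wedge p_2)\to\varphi$. The respective lower bounds hold for every replacement that uses only communications and agrees with the process on all consistent states obtained from S5 states by three communications.*

The proof is in Appendix C. The replacement may use any messages between any pairs of agents.

## 5 Conclusions

As a law that replaces programs by programs on reachable states, the Expansion Law leaves little room for improvement. On the teacher's example with sharing, it is optimal up to a factor $1-2/n$. With a fixed number $k\ge3$ of agents and no sharing or loops, divide and conquer is optimal up to an absolute constant in the exponent. New action models change neither conclusion.

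We have not treated two agents, for whom all reachable states are S5, or actions with postconditions. The exact cost of $\pi_n$ without sharing also remains open.

## References

[1] M. Acclavio, F. Montesi and M. Peressotti, *On propositional dynamic logic and concurrency*, arXiv:2403.18508 (2024).

[2] A. Baltag, L. S. Moss and S. Solecki, *The logic of public announcements, common knowledge, and private suspicions*, TARK (1998).

[3] M. R. F. Benevides and I. M. S. Lima, *Dynamic epistemic logic with communication actions*, arXiv:1902.01164 (2019).

[4] R. P. Brent, *The parallel evaluation of general arithmetic expressions*, J. ACM 21 (1974).

[5] B. Chor and O. Goldreich, *Unbiased bits from sources of weak randomness and probabilistic communication complexity*, SIAM J. Comput. 17 (1988).

[6] L. C. F. Fernandez and M. R. F. Benevides, *Dynamic logic with parallel operator for verifying communication protocols*, arXiv:2607.20180 (2026).

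[7] T. French, W. van der Hoek, P. Iliev and B. Kooi, *On the succinctness of some modal logics*, Artificial Intelligence 197 (2013).

[8] W. Gelade, *Succinctness of regular expressions with interleaving, intersection and counting*, Theoret. Comput. Sci. 411 (2010).

[9] H. Gruber and J. Johannsen, *Optimal lower bounds on regular expression size using communication complexity*, FoSSaCS (2008).

[10] P. Hrubeš and A. Yehudayoff, *Homogeneous formulas and symmetric polynomials*, Comput. Complexity 20 (2011).

[11] M. Jerrum and M. Snir, *Some exact complexity results for straight-line computations over semirings*, J. ACM 29 (1982).

[12] C. Lutz, *Complexity and succinctness of public announcement logic*, AAMAS (2006).

[13] R. Milner, *Communication and Concurrency*, Prentice Hall (1989).

[14] A. Molina Lovett and J. Shallit, *Optimal regular expressions for permutations*, arXiv:1812.06347 (2018).

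[15] W. J. Savitch, *Relationships between nondeterministic and deterministic tape complexities*, J. Comput. System Sci. 4 (1970).

[16] G. S. Tseitin, *On the complexity of derivation in propositional calculus*, Studies in Constructive Mathematics and Mathematical Logic II (1968).

[17] L. G. Valiant, *Short monotone formulae for the majority function*, J. Algorithms 5 (1984).

## Appendix A: Exponential Bound Proof

We prove Theorem 4.5. A residual process of $\pi_n$ is determined by the set of students who have answered. So the expansion is the $n$-dimensional cube, which has $n2^{n-1}$ edges.

Let $x\in\{1,\dots,N\}^I$. The message of student $i$ lowers entry $(i,t)$ by one, where $t$ is the current total modulo $n$. In a run, this total takes every residue once. Hence
$$\mathrm{Out}_{\pi_n}(x)=\{x-P: P\text{ a permutation matrix}\}.\tag{1}$$

Take an interchangeable flowchart of cost $s$. By Corollary 4.4 it also satisfies (1). For each of the $N^{n^2}n!$ pairs $(x,P)$, choose one computation from $x$ to $x-P$.

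A *step* is a pair $(e,y)$, where $e$ is a labelled edge and $y$ is a vector from which the action of $e$ deletes at least one item. There are at most $s(N+1)^{n^2}$ steps. A computation uses each step at most once.

**Lemma A.1.** *All chosen computations that use a given step delete the same number $a$ of items before it, and the same number $b$ after it. There are at most $a!\,b!$ such computations.*

*Proof.* Suppose the computations for $(x,P)$ and $(x',P')$ both use $(e,y)$. Follow the first up to this step, and the second from there. This leads from $x$ to $x'-P'$. By (1), $x'-P'=x-P''$ for a permutation matrix $P''$. So $x$ and $x'$ have the same row sums and column sums.

Let $y'$ be the result of the step. We have
$$P=(x-y)+(y-y')+\big(y'-(x-P)\big),$$
and all three summands are partial permutation matrices. By the previous paragraph, the step determines the rows and columns occupied by the first. It determines the second completely. The third occupies the remaining rows and columns. There are thus at most $a!$ choices for the first and $b!$ for the third, and these determine $(x,P)$. ∎

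Let each chosen computation pay $1/(h!\,(n-1-h)!)$ for its $(h+1)$-th deleted item, for $0\le h<n$. The payment goes to the step that deletes the item. Each computation pays $2^{n-1}/(n-1)!$, so the total paid is $N^{n^2}n2^{n-1}$.

By Lemma A.1, a step that deletes $d=n-a-b$ items receives at most
$$g_d(a,b)=\sum_{j=0}^{d-1}\frac{a!}{(a+j)!}\cdot\frac{b!}{(b+d-1-j)!}.$$
For fixed $d$, this function is symmetric and nonincreasing in $a$ and $b$. Since $n\ge5$, it is at most $n/(n-1)$:

- If $d=1$, it equals $1$.
- If $d=2$, it equals $\frac1{a+1}+\frac1{b+1}$. This is $\frac n{n-1}$ when $ab=0$, and at most $1$ otherwise.
- If $d=3$, then $a+b\ge2$, and we have $g_3(0,2)=\frac{11}{12}$ and $g_3(1,1)=\frac7{12}$.
- If $d=4$, then $a+b\ge1$, and we have $g_4(0,1)=\frac58$.
- If $d\ge5$, it is at most $g_d(0,0)=2^{d-1}/(d-1)!<1$.

Comparing the totals and using Bernoulli's inequality with $N=n^3$, we obtain
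$$s\ge(n-1)2^{n-1}\Big(\frac N{N+1}\Big)^{n^2}\ge(n-1)\Big(1-\frac1n\Big)2^{n-1}>(n-2)2^{n-1}.\qquad∎$$

## Appendix B: Quasi-Polynomial Bound Proof

We prove Theorem 4.7.

### B.1 The Upper Bound

This is the usual doubling construction [15]. The residual of a component is determined by the last occurrence it has executed. So a process of length at most $m$ is described by an automaton with $Q\le(m+1)^k$ nodes. There is at most one transition between any two nodes, and runs have at most $m$ steps.

Let $\rho_0(u,v)$ be $!\top$ if $u=v$, the action from $u$ to $v$ if there is one, and $!\bot$ otherwise. Put
$$\rho_{j+1}(u,v)=\sum_w\rho_j(u,w);\rho_j(w,v).$$
Take $j=\lceil\log m\rceil$, let $u$ be the initial node, and sum over the final nodes $v$. The result agrees with the process on every state. Its cost is at most $Q(2Q)^{\lceil\log m\rceil}=m^{O(k\log m)}$.

### B.2 The Process

Let $H=k-2$, and let $L$ be large compared with $H$. Consider the grid graph with $H$ rows and $L$ columns, which has $R=HL$ vertices. The *positions* are the edges of the grid, together with eight *private* positions for each vertex. Let $T$ be the number of positions. For a vertex $v$, let $J_v$ consist of its private positions and its incident edges. Then $|J_v|\le12$.

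Choose a prime $q$ with $T^{224}\le q\le2T^{224}$, and put $N=2qT-1$. Let
$$C=\Big\{w\in\mathbb F_q^T:\sum_{t\in J_v}w_t=0\text{ for every vertex }v\Big\}.$$
The private positions make these equations independent, so $\dim C=T-R$.

Each position $t$ has a *register* $x_t$, consisting of the $q^2$ counters $(t,i,j)$ with $i,j\in\mathbb F_q$. For a register value $\xi$, put
$$h(\xi)=\sum_{i,j}i\,\xi_{ij}\bmod q.$$
A *move* in the register lowers one positive counter $(i,j)$ by one. Its *label* is $j\,h(\xi)$, where $\xi$ is the value before the move.

**Lemma B.1.** *There is a deadlock-free process $\pi$ with $k$ agents that uses only inputs and outputs, has messages of modal depth at most one, and has length at most $T^c$ for an absolute constant $c$. Its outcomes from any vector $x$ are exactly the vectors obtained by making one move in each register so that the word of labels lies in $C$.*

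*Proof.* For $b\in\mathbb F_q$, let
$$M(t,b)=\sum_{i,j}\bar c\big(\text{“}x_{t,i,j}\ge1\text{”}\wedge\text{“}j\,h(x_t)=b\text{”}\wedge\neg\mathit{top}_{(t,i,j)}\big).$$
When received by the teacher, this makes an arbitrary move with label $b$ in register $t$. The teacher performs the input $c$ exactly $T$ times.

Agent $a+1$ serves as a memory cell for row $a$, where $1\le a\le H$. It uses channels $d^a_b$, for $b\in\mathbb F_q$, on which the message is always $\top$. Its component is
$$\bar d^a_0;\ \Big(\sum_bd^a_b;\bar d^a_b\Big);\ \dots;\ \Big(\sum_bd^a_b;\bar d^a_b\Big);\ \sum_bd^a_b.$$
It alternately outputs its value and inputs a new one. It does this $L$ times if $a=1$, and $2L$ times otherwise.

Agent 1 treats the vertices column by column, from top to bottom. The *new* positions at a vertex are its private positions and its right and lower edges. At a vertex in row $a$, agent 1 performs
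$$\sum_b d^a_b;\ \sum_w\Big(M(w);\ \bar d^a_{w(\mathrm{right})};\ \sum_{b'}d^{a+1}_{b'};\bar d^{a+1}_{b'+w(\mathrm{lower})}\Big).$$
Here $w$ ranges over the assignments to the new positions with sum $-b$, and $M(w)$ is the sequential composition of the $M(t,w(t))$. In the last column we take $w(\mathrm{right})=0$. In the bottom row we omit the last factor.

When a vertex is treated, the cell of its row holds the sum of the labels on its left and upper edges. So the possible words of labels are exactly those in $C$. Agent 1 always has a partner ready, and all components finish. Each vertex contributes $O(q^{13})$ occurrences. By Section 4.2, each message has length polynomial in $T$. ∎

### B.3 Predicting Labels

Identify register values with elements of the group $G=(\mathbb Z_{N+1})^{q^2}$, with unit vectors $e_{ij}$. Since $q$ divides $N+1$, the map $h$ is a homomorphism from $G$ onto $\mathbb F_q$. Let $\omega$ be a primitive complex $q$-th root of unity. Function spaces carry the $L^2$ norm of the uniform distribution. For $\gamma\in\mathbb F_q$ and $f:G\to\mathbb C$, put
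$$(A_\gamma f)(\xi)=q^{-2}\sum_{i,j}\omega^{\gamma jh(\xi)}f(\xi-e_{ij}).$$

**Lemma B.2.** *We have $\|A_0\|\le1$, and $\|A_\gamma\|\le q^{-1/2}$ for $\gamma\ne0$.*

*Proof.* The operator $A_0$ is an average of translations.

Let $\gamma\ne0$. Choose one character $\chi$ of $G$ from each coset of the subgroup $\{\omega^{bh}:b\in\mathbb F_q\}$. Then $L^2(G)$ is the orthogonal sum of the spaces
$$\{\chi\cdot(g\circ h):g:\mathbb F_q\to\mathbb C\},$$
and each map $g\mapsto\chi\cdot(g\circ h)$ is an isometry. The operator $A_\gamma$ preserves each of these spaces. It acts on $g$ by the $q\times q$ matrix whose entry at $(b,b-i)$ is
$$q^{-2}\sum_j\omega^{\gamma jb}\,\overline{\chi(e_{ij})}.$$
For fixed $i$, Parseval's identity shows that the squared moduli of these entries sum to $q^{-2}$. Summing over $i$, the Frobenius norm is $q^{-1/2}$. This bounds the operator norm. ∎

Consider the following experiment. Choose $x\in G^T$ and directions $(i_t,j_t)\in\mathbb F_q^2$, uniformly and independently. Put
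$$z_t=x_t-e_{i_tj_t}\ \text{ in }G,\qquad w_t=j_th(x_t).$$
For a set $S$ of positions, let $y_S$ agree with $z$ on $S$ and with $x$ elsewhere.

We first show that
$$\Pr[z\in\mathrm{Out}_\pi(x)]\ge q^{-R}/2.\tag{2}$$
For $\gamma\in\mathbb F_q^T$, let $\mathrm{wt}(\gamma)$ be its number of nonzero entries. The $w_t$ are independent, and $\mathbb E\,\omega^{bw_t}=\Pr[h(x_t)=0]=1/q$ for $b\ne0$. Hence
$$\Pr[w\in C]=q^{-R}\sum_{\gamma\in C^\perp}q^{-\mathrm{wt}(\gamma)}\ge q^{-R}.$$
The word $w$ is determined by the directions and by $x$ modulo $q$. Given these, each chosen counter is zero with probability at most $q/(N+1)=1/(2T)$. So all $T$ chosen counters are positive with probability at least $1/2$. This proves (2).

We compare $w$ with a second random word $\nu$. Put each position in a set $O$ independently with probability $q^{-1/2}$. Then choose $\nu$ uniformly among the words that vanish on $O$. Note that
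$$\mathbb E\,\omega^{\gamma\cdot\nu}=q^{-\mathrm{wt}(\gamma)/2}.$$

**Lemma B.3.** *Fix sets $\emptyset=S_0\subseteq\dots\subseteq S_r$, where $S_r$ contains all positions. For finitely many indices $\mu$, fix a vector $\gamma_\mu\in\mathbb F_q^T$, a number $\ell_\mu\in\{0,\dots,r\}$ and an arbitrary function $g_\mu:G^T\to\mathbb F_q$. Then*
$$\Pr\big[\gamma_\mu\cdot w=g_\mu(y_{S_{\ell_\mu}})\text{ for all }\mu\big]\le\Pr\big[\gamma_\mu\cdot\nu=0\text{ for all }\mu\big].$$

*Proof.* The left side is the average, over all coefficients $\lambda_\mu\in\mathbb F_q$, of
$$\mathbb E\ \omega^{\sum_\mu\lambda_\mu\left(\gamma_\mu\cdot w-g_\mu(y_{S_{\ell_\mu}})\right)}.$$
Fix the coefficients and put $\gamma=\sum_\mu\lambda_\mu\gamma_\mu$. The expectation has the form
$$\mathbb E\Big[\omega^{\gamma\cdot w}\prod_{\ell=0}^r\Phi_\ell(y_{S_\ell})\Big],$$
where each function $\Phi_\ell$ has modulus one. It equals the mean value of the function
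$$\Phi_0\,\mathcal A_1\,\Phi_1\cdots\mathcal A_r\,\Phi_r\,\mathbf 1.$$
Here $\Phi_\ell$ acts by multiplication. The operator $\mathcal A_\ell$ is the tensor product of $A_{\gamma(t)}$ on the registers $t\in S_\ell\setminus S_{\ell-1}$ and the identity on the others.

By Lemma B.2, the modulus of this mean is at most $q^{-\mathrm{wt}(\gamma)/2}=\mathbb E\,\omega^{\gamma\cdot\nu}$. Averaging over the coefficients gives the right side. ∎

### B.4 Partitions of the Grid

Let $\mathcal B$ be a partition of the positions. A vertex $v$ is *split* if $J_v$ meets at least two parts. Let $C_{\mathcal B}$ be the space of words that sum to zero on $J_v\cap B$ for every vertex $v$ and every part $B$. It is a subspace of $C$.

**Lemma B.4.** *If there are $\beta$ split vertices, then $\Pr[\nu\in C_{\mathcal B}]\le3q^{-R-\beta/16}$.*

*Proof.* The grid is bipartite, so we can select at least $\beta/2$ split vertices of the same colour. For each selected $v$, choose a private position $t$ of $v$ and a position $t'\in J_v$ in a different part. Let $c_v$ be the word with $1$ at $t$, $-1$ at $t'$ and $0$ elsewhere. If $t'$ is an edge, add a $1$ at a private position of its other endpoint. Then $c_v\in C$.

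Let $\lambda_v$ be the functional that sums over the positions of $J_v$ in the part of $t$. It vanishes on $C_{\mathcal B}$. For selected $v,v'$, the value $\lambda_v(c_{v'})$ is $1$ if $v=v'$ and $0$ otherwise. Therefore
$$\dim C_{\mathcal B}\le T-R-\beta/2.$$

Condition on $O$. The dimension bound shows that $\nu\in C_{\mathcal B}$ has probability at most $q^{-R-\beta/2+|O|}$. Also, at least $R-|O|/8$ vertices have a private position outside $O$. Their equations remain independent, so the probability is at most $q^{-R+|O|/8}$.

The geometric mean of these two bounds, with weights $1/8$ and $7/8$, is at most $q^{-R-\beta/16+|O|/4}$. Finally, since $q\ge T^4$,
$$\mathbb E\,q^{|O|/4}\le(1+q^{-1/4})^T<3.\qquad∎$$

**Lemma B.5.** *Suppose that a set $B$ of positions and its complement both have at least $12H^2$ elements. Then $J_v$ meets both sets for at least $H$ vertices $v$.*

*Proof.* Call such vertices mixed, and suppose there are fewer than $H$. Every other vertex has all its positions on one side. Adjacent unmixed vertices are on the same side, since they share an edge.

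Some row has no mixed vertex, so it lies on one side. Every column without a mixed vertex lies on that side too. The other side is thus confined to fewer than $H$ columns, and has fewer than $12H^2$ positions. This is a contradiction. ∎

### B.5 Sequential Programs

We allow two constants in expressions: $\mathsf{skip}$, whose only run is empty, and $\mathsf{fail}$, which has no run.

**Lemma B.6** (after [4]). *An expression with at most $s$ action occurrences, where $s\ge1$, has the same runs as an expression with binary operations and depth at most $1+6\log s$.*

*Proof.* With at most one occurrence, the expression has the runs of $\mathsf{fail}$, $\mathsf{skip}$, $\alpha$ or $\mathsf{skip}+\alpha$.

With $s\ge2$ occurrences, choose a subexpression $E'$ containing between $s/3$ and $2s/3$ of them. The runs are those of $(A;E';B)+E''$. Here $A$ and $B$ compose the left and right siblings at the sequential compositions above $E'$, and $E''$ results from replacing $E'$ by $\mathsf{fail}$. Each of the four expressions has at most $2s/3$ occurrences. Induction gives depth at most $1+3\log_{3/2}s\le1+6\log s$. ∎

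Now let a sequential program of cost $s$ be interchangeable with $\pi$. Balance it to an expression $E$ of depth $D$, so that $2^D\le2s^6$. Put $\beta_0=(H\log T)/24$. We show that
$$2^D\ge T^{\beta_0}/12.\tag{3}$$
For large $L$ this is clear if $D\ge T$, so assume $D<T$.

**Patterns.** Take a leaf of $E$. List it together with the siblings at the sequential compositions above it, in order of execution, as $E_1,\dots,E_r$. Let $E_{\ell_0}$ be the leaf. Then $r\le D+1\le T$, and every run of $E_1;\dots;E_r$ is a run of $E$.

A *pattern* consists of a leaf and a division of the positions into possibly empty blocks $B_1,\dots,B_r$. Put $S_\ell=B_1\cup\dots\cup B_\ell$. The pair $(x,z)$ *fits* the pattern if each $E_\ell$ can lead from $y_{S_{\ell-1}}$ to $y_{S_\ell}$. The partition $\mathcal B$ of the pattern consists of the singletons of $B_{\ell_0}$ and the other nonempty blocks.

**Claim 1.** *If $z\in\mathrm{Out}_\pi(x)$, then $(x,z)$ fits a pattern with at least $\beta_0$ split vertices.*

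By Corollary 4.4, $E$ has a computation from $x$ to $z$. It deletes exactly one item from each register, so its intermediate states have the form $y_S$. Descend from the root of $E$. At a sum, enter the summand used. At a sequential composition, enter a factor that deletes at least as many items as the other. This gives a leaf. Let $B_\ell$ be the set of registers changed by $E_\ell$. Then $(x,z)$ fits the resulting pattern, and $B_{\ell_0}$ is nonempty.

Let $P\ge2$ be the number of parts of $\mathcal B$. Since the grid is connected, every part meets $J_v$ for some split vertex $v$. Each $J_v$ meets at most 12 parts. If $P\ge H\log T$, there are thus at least $P/12\ge\beta_0$ split vertices.

Suppose instead that $P<H\log T$. Call a block other than $B_{\ell_0}$ *large* if it has at least $12H^2$ positions. Let $\kappa$ be the number of large blocks, and $\kappa'$ the number of remaining nonempty blocks other than $B_{\ell_0}$. During the descent, discarding a large block leaves at least half of the current positions. Discarding any other block removes fewer than $12H^2$. Hence $|B_{\ell_0}|\ge T/2^\kappa-12H^2\kappa'$. For large $L$, this gives
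$$T/2^\kappa\le12H^2P<12H^3\log T\le\sqrt T.$$
So $\kappa\ge(\log T)/2$. A large block has at most $T/2$ positions, so Lemma B.5 applies to it. There are therefore at least $H\kappa/12\ge\beta_0$ split vertices.

**Claim 2.** *The random pair $(x,z)$ fits a given pattern with $\beta$ split vertices with probability at most $3q^{-R}T^{-14\beta}$.*

Suppose that $(x,z)$ and $(x',z')$ both fit, have label words $w$ and $w'$, and have the same vector $y_{S_\ell}$. Follow the first computation through $E_1;\dots;E_\ell$ and the second afterwards. This leads from $x$ to $z'$. Its label word agrees with $w$ on $S_\ell$ and with $w'$ elsewhere.

By Corollary 4.4 and Lemma B.1, both this word and $w'$ lie in $C$. Subtracting, we get
$$\sum_{t\in J_v\cap S_\ell}w_t=\sum_{t\in J_v\cap S_\ell}w'_t\quad\text{for every vertex }v.$$
So, on pairs that fit, each of these sums is a function of $y_{S_\ell}$. Moreover, the leaf acts as a partial map. Hence, on pairs that fit, each $w_t$ with $t\in B_{\ell_0}$ is a function of $y_{S_{\ell_0-1}}$.

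Extend these functions arbitrarily to $G^T$ and apply Lemma B.3. A word on which all these sums and coordinates vanish lies in $C_{\mathcal B}$. The claim follows from Lemma B.4 and $q^{1/16}\ge T^{14}$.

**Claim 3.** *For $\beta\ge1$, at most $2^DT^{13\beta}$ patterns have exactly $\beta$ split vertices.*

There are at most $2^D$ leaves and $T^\beta$ choices of split vertices. There are at most $r^{12\beta}\le T^{12\beta}$ ways to assign their positions to blocks. At an unsplit vertex, all positions belong to one block. Since the grid is connected, these choices determine the pattern.

Combining the three claims with (2),
$$\frac{q^{-R}}2\le\sum_{\beta\ge\beta_0}2^DT^{13\beta}\cdot3q^{-R}T^{-14\beta}\le6\cdot2^Dq^{-R}T^{-\beta_0}.$$
This proves (3), and so
$$s^6\ge T^{(H\log T)/24}/24.$$

Given a large $m$, choose the largest $L$ for which $T^c\le m$. Then $T\ge m^{1/c}/2$. Since $H\ge k/3$ and $c$ is absolute, we have $s\ge m^{c_1k\log m}$ for an absolute constant $c_1>0$. ∎

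## Appendix C: Consistent Beliefs Proof

We prove Theorem 4.8. Let $\Omega=U\cup\{o_1,o_2\}$. Each item is true only at itself, and $p_i$ is false only at $o_i$.

A *layered state* is given by a set $X_S\subseteq\Omega$ for each nonempty set $S$ of agents. Its worlds are the root $(*,\emptyset)$ and the pairs $(u,S)$ with $u\in X_S$, with the valuation of $u$. The $a$-successors of $(u,S)$ are all the worlds of layer $S\cup\{a\}$.

Execute $\tau_{i,j}(\varphi)$ in such a state. In the part generated by the root, $(u,S)$ is paired with $\mathsf s$ if $S\subseteq\{i,j\}$, and with $\mathsf t$ otherwise. Up to bisimilarity, the communication therefore deletes the worlds falsifying $\varphi$ from the layers $\{i\}$, $\{j\}$ and $\{i,j\}$. It changes nothing else.

The S5 state on $\Omega$ with universal relations and root $*$ is bisimilar to the layered state with all $X_S=\Omega$. Execute $\tau_{1,0}(p_1)$ and $\tau_{2,0}(p_2)$. Now $\delta=K_0(p_1\wedge p_2)$ holds exactly at the root and in layer $\{0\}$, which equals $U$. Let $F'(X)$ be this state with layer $\{0\}$ replaced by $X\subseteq U$.

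If $*\in X$, the third communication $\tau_{1,0}(\delta\to\bigvee_{u\in X}u)$ produces $F'(X)$. This state is consistent, because every layer contains $*$. The guarded messages change only layer $\{0\}$, and act on $X$ just as the original messages do in $F(X)$.

It remains to control the other layers during a run of the replacement. Name each item by itself, and name $o_i$ by $\neg p_i$. List each nonempty $S\ne\{0\}$ as $a_1,\dots,a_r$ with $a_1\ne0$. Let $\iota$ be the conjunction, over these $S$ and all $u$ in layer $S$ of $F'(X)$, of
$$\hat K_{a_1}\cdots\hat K_{a_r}\,\mathrm{name}(u).$$
After a sequence of communications, $\iota$ holds at the root exactly when no layer other than $\{0\}$ has lost a world.

The formula $\iota$ holds after every executable run of the process from $F'(X)$. By agreement, it also holds after every executable run of the replacement. Deletions are permanent, so these runs never change another layer.

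For a communication $\alpha$, put $f_\alpha(X)=X'$ if $\alpha$ is executable in $F'(X)$ and deletes only from layer $\{0\}$, leaving $X'$. Otherwise leave $f_\alpha(X)$ undefined. These are partial maps with $f_\alpha(X)\subseteq X$. The formula in Corollary 4.4 shows that, under these maps, the process and its replacement have the same outcomes from every $X$ containing $*$.

Appendices A and B use only these two facts about the replacement. The guards increase lengths by at most a constant factor, which is absorbed in the constant $c$ of Lemma B.1. Both lower bounds follow. ∎
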